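\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\spt}{\operatorname{spt}}
\newcommand{\Px}{(\mathrm{P}_{\bm{x}})_\#}

\begin{document}

\title[Extension of coupling: elementary proofs]{Elementary proofs for the extension of coupling by optimal transport projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A joint distribution can be estimated from a small coupled sample and large marginal samples by a Wasserstein projection. Kim, Kim and Park proved a two-sided stability bound for this estimator and, for finite supports, a limit law. Their proofs invoke the shadow of Eckstein and Nutz and the asymptotic theory of random linear programs. We prove both theorems directly. Stability follows by cutting up the unit interval. The limit law follows from the central limit theorem and a one-paragraph exchange argument, with no use of bases, duality, rank conditions, Slater's condition or polyhedral error bounds.
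\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A survey records several variables for each of a few individuals, while census tables report each variable separately for very many. Data of the first kind, called \emph{coupled}, show how the variables depend on one another. Data of the second kind, called \emph{marginal}, determine the individual distributions much more accurately. Calibration \cite{DS} and moment restrictions \cite{IL} are classical ways to combine the two. Kim, Kim and Park \cite{KKP} proposed a geometric one: move the empirical law of the coupled data as little as possible until it has the observed marginals.

Two theorems support their method, and each rests on earlier work. The stability bound \cite[Theorem 3.1]{KKP} is deduced from the \emph{shadow} of Eckstein and Nutz \cite[Lemma 3.2]{EN}, which is built by disintegrating optimal couplings and multiplying the resulting kernels. The shadow is studied further in \cite{Kim}.

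The limit law \cite[Theorem 4.5]{KKP} lies deeper. It is deduced from results on linear programs with a random right-hand side. Klatt, Munk and Zemel \cite{KMZ} obtained such results by decomposing the probability space according to which dual feasible bases are primal feasible. Liu, Bunea and Niles-Weed \cite[Theorem 4]{LBN} expressed the limit through an auxiliary linear program, and theirs is the simplest treatment we know. It builds on the Lipschitz theorem of Walkup and Wets \cite{WW} and on the stability of optimal bases. To apply it, one must also delete redundant constraints and verify Slater's condition.

\subsection{Overview of Our Approach}
Let $\pi^0$ be a probability measure on $\mathcal{Z}=\mathcal{X}_1\times\dots\times\mathcal{X}_K$ with marginals $\bm{\mu}=(\mu^1,\dots,\mu^K)$. We observe $\bm{Z}_1,\dots,\bm{Z}_m$ i.i.d.\ from $\pi^0$ and, for each $i$, a sample $X_{i1},\dots,X_{in}$ i.i.d.\ from $\mu^i$. The $K+1$ samples are independent. Put
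\[
 \pi^0_m:=\frac1m\sum_{j=1}^m\delta_{\bm{Z}_j},\qquad
 \mu^i_n:=\frac1n\sum_{j=1}^n\delta_{X_{ij}},\qquad
 \bm{\mu}_n:=(\mu^1_n,\dots,\mu^K_n).
\]
The estimator of \cite{KKP} is any element $\hat\pi$ of
\begin{equation}\label{eq:projection}
 \widehat\Pi_{n,m}:=\operatorname*{argmin}_{\pi\in\Pi(\bm{\mu}_n)}\mathcal{W}_p(\pi,\pi^0_m),
\end{equation}
where $\Pi(\bm{\mu}_n)$ is the set of couplings of $\bm{\mu}_n$. This note contains the following.
\begin{enumerate}
\item[(i)] A proof of the stability bound for all $1\le p\le\infty$ (Theorem \ref{thm:stability}). We realize the coupled sample as a step function on $[0,1)$ and adjust each coordinate separately. The original argument is already short, so the gain here is modest: the shadow, its kernels and the verification of its marginals are no longer needed.
\item[(ii)] A proof of the limit law (Theorem \ref{thm:limit}), which is the main simplification. A single Lipschitz estimate shows both that the rescaled error \emph{equals} a fixed function of the rescaled sampling error, with probability tending to one, and that this function is continuous. The estimate is proved from scratch in one paragraph.
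\end{enumerate}

The ideas have precedents. The construction in (i) is an elementary form of the gluing behind \cite{EN}. The auxiliary program in (ii), and the plan of comparing the empirical program with it, come from \cite{LBN}. The Lipschitz estimate itself is classical \cite{Hoffman,WW,MS}. Exchanging a sign-compatible kernel vector between two optimizers is the proximity technique of Cook, Gerards, Schrijver and Tardos \cite{CGST}; see \cite{ENV,CHTV} for versions that use a nearest solution and circuit decompositions. We need no explicit constant, so we obtain the kernel vector simply as a limit of unit vectors. Our contribution is to show that this step can replace all of the linear programming theory in the proof.

\subsection{Organization}
Section \ref{sec:prelim} fixes the notation. Stability is proved in Section \ref{sec:main} and the limit law in Section \ref{sec:finite}. Section \ref{sec:conclusion} concludes. Appendix \ref{sec:appendix} contains two complements, which the proofs do not use.

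\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Optimal Transport}
For probability measures $\mu,\nu$ on a Polish metric space and $1\le p\le\infty$, let
\[
 W_p(\mu,\nu):=\inf\big\{\|d(U,Y)\|_{L^p}: U\sim\mu,\ Y\sim\nu\big\}\in[0,\infty].
\]
We use two basic facts. First, $W_p$ satisfies the triangle inequality \cite[Chapter 6]{Villani}. Second, the infimum is attained when both supports are finite, since the couplings then form a compact polytope. (For $p=\infty$ the objective takes only finitely many values.)

\subsection{Notation}
Each $(\mathcal{X}_i,d_i)$ is Polish, and $d_{\mathcal{Z},p}(\bm{x},\bm{z})$ is the $\ell^p$ norm of $(d_i(x_i,z_i))_{i\le K}$. We write $\mathcal{W}_p$ for the Wasserstein distance on $(\mathcal{Z},d_{\mathcal{Z},p})$, and $W_p(\bm{\mu},\bm{\nu})$ for the $\ell^p$ norm of $(W_p(\mu^i,\nu^i))_{i\le K}$. Sums commute with expectations and maxima commute with essential suprema, so random elements $\bm{U},\bm{Y}$ of $\mathcal{Z}$ satisfy
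\begin{equation}\label{eq:separable}
 \|d_{\mathcal{Z},p}(\bm{U},\bm{Y})\|_{L^p}
 =\Big\|\big(\|d_i(U_i,Y_i)\|_{L^p}\big)_{i\le K}\Big\|_{\ell^p}.
\end{equation}
The coordinate projections of a pair $(\bm{x},\bm{z})$ are denoted by $\mathrm{P}_{\bm{x}}$, $\mathrm{P}_{x_i}$ and $\mathrm{P}_{\bm{z}}$.

Signed measures on finite sets are treated as vectors with Euclidean norm $|\cdot|$. Nonempty compact sets of vectors carry the Hausdorff distance $d_H$. As in \cite{LBN}, convergence in distribution of random sets refers to this metric.

\section{Main results: stability}\label{sec:main}

The first theorem holds for every realization of the data and needs no moment assumption.

\begin{theorem}[Stability; {\cite[Theorem 3.1]{KKP}}]\label{thm:stability}
Let $1\le p\le\infty$, and let $\bm{\nu}_m=(\nu^1_m,\dots,\nu^K_m)$ be the marginals of $\pi^0_m$. Every $\hat\pi\in\widehat\Pi_{n,m}$ satisfies
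\[
 W_p(\bm{\mu},\bm{\mu}_n)\le\mathcal{W}_p(\hat\pi,\pi^0)
 \le W_p(\bm{\mu}_n,\bm{\nu}_m)+\mathcal{W}_p(\pi^0_m,\pi^0).
\]
\end{theorem}

\begin{proof}
If $\bm{U}\sim\hat\pi$ and $\bm{Y}\sim\pi^0$, the $i$-th entry on the right of \eqref{eq:separable} is at least $W_p(\mu^i_n,\mu^i)$. This is the lower bound.

For the upper bound, give $[0,1)$ Lebesgue measure and let $\bm{Y}=\bm{Z}_j$ on $[\frac{j-1}{m},\frac jm)$, so that $\bm{Y}\sim\pi^0_m$. For each $i$, take an optimal coupling $\gamma^i$ of $\mu^i_n$ and $\nu^i_m$. Each set $\{Y_i=z\}$ is a finite union of intervals of total length $\sum_x\gamma^i(x,z)$. Cut it into pieces of lengths $\gamma^i(x,z)$, one for each $x$, and put $U_i=x$ on the piece belonging to $x$. Then $(U_i,Y_i)\sim\gamma^i$, so the law of $\bm{U}=(U_1,\dots,U_K)$ lies in $\Pi(\bm{\mu}_n)$. By minimality of $\hat\pi$ and \eqref{eq:separable},
\[
 \mathcal{W}_p(\hat\pi,\pi^0_m)\le\|d_{\mathcal{Z},p}(\bm{U},\bm{Y})\|_{L^p}=W_p(\bm{\mu}_n,\bm{\nu}_m).
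\]
The triangle inequality finishes the proof.
\end{proof}

\begin{remark}[Value of the projection]
The argument for the lower bound also gives $\mathcal{W}_p(\pi,\pi^0_m)\ge W_p(\bm{\mu}_n,\bm{\nu}_m)$ for all $\pi\in\Pi(\bm{\mu}_n)$. Hence the law of $\bm{U}$ solves \eqref{eq:projection}, and the minimum is $W_p(\bm{\mu}_n,\bm{\nu}_m)$.
\end{remark}

\section{Limit distribution: finite support case}\label{sec:finite}

Now let $1\le p<\infty$ and suppose that $S:=\spt(\pi^0)$ is finite. We may take $\mathcal{X}_i=\spt(\mu^i)$. For $u\in\mathbb{R}^{\mathcal{Z}\times S}$, list its marginals as
\[
 \bm{A}u:=\big((\mathrm{P}_{x_1})_\#u,\dots,(\mathrm{P}_{x_K})_\#u,(\mathrm{P}_{\bm{z}})_\#u\big).
\]
Put $\bm{b}:=(\bm{\mu},\pi^0)$, $\bm{b}_{n,m}:=(\bm{\mu}_n,\pi^0_m)$ and $\bm{c}:=d_{\mathcal{Z},p}^p$. All entries of $\bm{b}$ are positive. The cost $\bm{c}$ is zero on the diagonal $\{\bm{x}=\bm{z}\}$ and positive elsewhere.

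Minimizing over $\pi\in\Pi(\bm{\mu}_n)$ and over couplings of $\pi$ with $\pi^0_m$ is the single problem
\begin{equation}\label{eq:LP}
 \min\langle\bm{c},\gamma\rangle\quad\text{s.t.}\quad\bm{A}\gamma=\bm{b}_{n,m},\quad\gamma\ge0.
\end{equation}
Thus $\widehat\Pi_{n,m}=\Px\gamma(\bm{b}_{n,m})$, where $\gamma(\bm{b}_{n,m})$ is the solution set of \eqref{eq:LP}. The diagonal coupling $\gamma^0:=(\mathrm{Id},\mathrm{Id})_\#\pi^0$ satisfies $\bm{A}\gamma^0=\bm{b}$ and $\langle\bm{c},\gamma^0\rangle=0$.

Let $V$ be the space of lists $g=(g_1,\dots,g_K,g_0)$ of signed measures on $\mathcal{X}_1,\dots,\mathcal{X}_K,S$, each of total mass zero. Then $\bm{b}_{n,m}-\bm{b}\in V$. For $g\in V$, let $p^*(g)$ be the solution set of the auxiliary program
\begin{equation}\label{eq:aux}
 \min\langle\bm{c},u\rangle\quad\text{s.t.}\quad\bm{A}u=g,\quad u(\bm{x},\bm{z})\ge0\ \text{ for }\bm{x}\ne\bm{z}.
\end{equation}
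Scaling $u$ shows that $p^*(tg)=t\,p^*(g)$ for $t>0$.

\begin{lemma}[Exchange]\label{lem:exchange}
The sets $p^*(g)$ are nonempty and compact, $p^*(0)=\{0\}$, and there is $L>0$ such that
\[
 d_H\big(p^*(g),p^*(g')\big)\le L|g-g'|\qquad\text{for all }g,g'\in V.
\]
\end{lemma}

\begin{proof}
For small $t>0$, $\bm{b}+tg$ is a list of probability measures. If $\gamma$ is their product, then $(\gamma-\gamma^0)/t$ is feasible for \eqref{eq:aux}. A bound on the cost of a feasible $u$ bounds its off-diagonal entries, and these determine the others through $u(\bm{z},\bm{z})=g_0(\bm{z})-\sum_{\bm{x}\ne\bm{z}}u(\bm{x},\bm{z})$. So the sublevel sets are compact, and $p^*(g)$ is nonempty and compact. For $g=0$ the minimal cost is zero, which forces $u=0$.

Suppose that no $L$ works. Then for every $k$ there are $g_k,g_k'\in V$ and $u_k\in p^*(g_k)$ such that a point $u_k'$ of $p^*(g_k')$ nearest to $u_k$ satisfies
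\[
 |u_k'-u_k|>k|g_k'-g_k|=k|\bm{A}(u_k'-u_k)|.
\]
Along a subsequence, $(u_k'-u_k)/|u_k'-u_k|$ converges to a unit vector $v$, and $\bm{A}v=0$. Fix $k$ in this subsequence so large that every nonzero entry of $v$ has the same strict sign as the corresponding entry of $u_k'-u_k$. For small $t>0$, both
\[
 u_k+tv\qquad\text{and}\qquad u_k'-tv
\]
lie entrywise between $u_k$ and $u_k'$. They are therefore feasible for $g_k$ and $g_k'$, respectively. Optimality of $u_k$ gives $\langle\bm{c},v\rangle\ge0$, so $u_k'-tv$ costs no more than $u_k'$ and belongs to $p^*(g_k')$. But it is strictly nearer to $u_k$ than $u_k'$ is, a contradiction.
\end{proof}

Suppose that $n,m\to\infty$ with $\frac{m}{n+m}\to\lambda\in[0,1]$, and put $r_{n,m}:=\sqrt{nm/(n+m)}$. The multinomial central limit theorem gives, in $V$,
\begin{equation}\label{eq:CLT}
 \mathbb{G}_{n,m}:=r_{n,m}(\bm{b}_{n,m}-\bm{b})\overset{d}{\longrightarrow}
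 \mathbb{G}:=\big(\sqrt\lambda\,\mathbb{G}_{\mu^1},\dots,\sqrt\lambda\,\mathbb{G}_{\mu^K},\sqrt{1-\lambda}\,\mathbb{G}_{\pi^0}\big).
\end{equation}
Here the $\mathbb{G}_\rho$ are independent centered Gaussian vectors with covariances $\operatorname{diag}(\rho)-\rho\rho^\top$. The limit $\mathbb{G}$ is called $\mathbb{G}_{\bm{\mu},\pi^0}$ in \cite{KKP}.

\begin{theorem}[Limit distribution; {\cite[Theorem 4.5]{KKP}}]\label{thm:limit}
With probability tending to one,
\begin{equation}\label{eq:exact}
 r_{n,m}\big(\widehat\Pi_{n,m}-\pi^0\big)=\Px\,p^*(\mathbb{G}_{n,m}).
\end{equation}
Consequently,
\[
 \sqrt{\frac{nm}{n+m}}\,\big(\widehat\Pi_{n,m}-\pi^0\big)\overset{d}{\longrightarrow}\Px\,p^*(\mathbb{G}).
\]
\end{theorem}

\begin{proof}
Let $g=\bm{b}_{n,m}-\bm{b}$. The substitution $\gamma=\gamma^0+u$ turns \eqref{eq:LP} into \eqref{eq:aux} with the extra constraints $u(\bm{z},\bm{z})\ge-\pi^0(\bm{z})$ for $\bm{z}\in S$. By Lemma \ref{lem:exchange} with $g'=0$, every $u\in p^*(g)$ has $|u|\le L|g|$. So on the event $\{L|g|\le\min_S\pi^0\}$, whose probability tends to one, all solutions of \eqref{eq:aux} already satisfy the extra constraints. The two programs then have the same solutions:
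\[
 \gamma(\bm{b}_{n,m})-\gamma^0=p^*(g).
\]
Multiplying by $r_{n,m}$ and applying $\Px$ gives \eqref{eq:exact}. The map $g\mapsto\Px p^*(g)$ is continuous by Lemma \ref{lem:exchange}, so \eqref{eq:CLT} and the continuous mapping theorem give the limit.
\end{proof}

There is no measurability issue, since $\widehat\Pi_{n,m}$ takes finitely many values for fixed $n,m$.

\begin{remark}[Comparison with the original statement]
In \cite{KKP} the left side is written $\hat\pi(\bm{b}_{n,m})$. It is called a solution, but is defined as the image of the solution set $\gamma(\bm{b}_{n,m})$, and the limit is a set. Theorem \ref{thm:limit} is this set-valued statement. An arbitrarily chosen solution need not have a limit law (Appendix \ref{sec:example}); Corollary \ref{cor:selection} states what holds for every choice.

The original also assumes $0<\lambda<1$, whereas $\lambda=0$ covers the motivating regime $n\gg m$. Independence of the samples enters only in \eqref{eq:CLT}. If the marginal data arise by decoupling the same $n$ records, only the covariance of $\mathbb{G}$ changes.
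\end{remark}

\begin{corollary}[Single solutions]\label{cor:selection}
Let $\hat\pi\in\widehat\Pi_{n,m}$ be any measurable choice, and put $H_{n,m}:=r_{n,m}(\hat\pi-\pi^0)$. The pairs $(\mathbb{G}_{n,m},H_{n,m})$ are tight, and every subsequential limit $(\mathbb{G},H)$ satisfies $H\in\Px p^*(\mathbb{G})$ almost surely. If this set is almost surely a single point, then $H_{n,m}$ converges in distribution to that point.
\end{corollary}

\begin{proof}
By \eqref{eq:exact}, with probability tending to one the pair lies in $\{(g,h):g\in V,\ h\in\Px p^*(g)\}$. By Lemma \ref{lem:exchange}, this set is closed and $|h|\le C|g|$ on it for some constant $C$. Tightness follows from \eqref{eq:CLT}, and the inclusion from the portmanteau theorem. In the single-point case all subsequential limits have the same law.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both theorems of \cite{KKP} have short, direct proofs. Stability uses only that the coordinates can be adjusted separately. The limit law uses only that the diagonal constraints are inactive near $\pi^0$ and that the remaining problem is homogeneous and Lipschitz.

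Two limitations remain. The compactness argument gives no value for $L$; for explicit constants one should turn to circuit methods \cite{ENV}. It also depends on finite dimension, so it does not address the question, raised in \cite{KKP}, of a limit law for continuous distributions.

\appendix

\section{Complements}\label{sec:appendix}

\subsection{General linear programs}
The same argument proves the general theorem \cite[Theorem 4]{LBN}, so its brevity is not due to the special form of \eqref{eq:LP}. Let $\bm{A},\bm{b},\bm{c}$ be arbitrary, and suppose that $\gamma^0$ is the unique minimizer of $\langle\bm{c},\gamma\rangle$ subject to $\bm{A}\gamma=\bm{b}$, $\gamma\ge0$. Put
\[
 \mathcal{C}:=\{u:u_e\ge0\text{ whenever }\gamma^0_e=0\},\qquad V:=\bm{A}\mathcal{C},
\]
and for $g\in V$ let $p^*(g)$ be the set of minimizers of $\langle\bm{c},u\rangle$ over $u\in\mathcal{C}$ with $\bm{A}u=g$.

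If $v\in\mathcal{C}\cap\ker\bm{A}$ is nonzero, then $\gamma^0+tv$ is feasible for small $t>0$, so $\langle\bm{c},v\rangle>0$ by uniqueness. Hence $p^*(0)=\{0\}$. The sublevel sets are bounded, since normalizing an unbounded sequence would produce such a $v$ with $\langle\bm{c},v\rangle\le0$. This replaces the first paragraph of the proof of Lemma \ref{lem:exchange}, and the second paragraph is unchanged. As in Theorem \ref{thm:limit}, it follows that $\gamma(\bm{b}+g)=\gamma^0+p^*(g)$ for all small $g\in V$.

Under the assumptions of \cite{LBN}, namely full row rank and a strictly positive feasible point, the cone $V$ contains a neighborhood of zero and so is the whole space. If $r_n\to\infty$ and $r_n(\bm{b}_n-\bm{b})\to\mathbb{G}$ in distribution, the continuous mapping theorem therefore gives $r_n(\gamma(\bm{b}_n)-\gamma^0)\to p^*(\mathbb{G})$ in distribution.

\subsection{A choice of solutions with no limit law}\label{sec:example}
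Let $n=m$, and let $\pi^0$ be uniform on $\{0,1\}^2$ with $d_i(x,z)=|x-z|$. For $g\in V$ put $h_i:=g_i(1)-g_0(\{z_i=1\})$. For $g=\mathbb{G}$, the variables $h_1,h_2$ are independent nondegenerate centered Gaussians, so both are positive with probability $1/4$.

On that event, a feasible $u$ in \eqref{eq:aux} must move net mass $h_i$ from $0$ to $1$ in coordinate $i$, so it costs at least $h_1+h_2$. Two plans attain this cost, with diagonal entries fixed by the constraint $(\mathrm{P}_{\bm{z}})_\#u=g_0$. The first moves $h_1$ from $(0,0)$ to $(1,0)$ and $h_2$ from $(0,0)$ to $(0,1)$. The second moves $h_1$ from $(0,1)$ and $h_2$ from $(1,0)$, both to $(1,1)$. Their images under $\Px$ differ by $h_1+h_2$ at $(1,1)$.

The minimum and maximum of the $(1,1)$ entry over $\Px p^*(\mathbb{G})$ are thus ordered and differ with positive probability, so they have different laws. Choose $\hat\pi\in\widehat\Pi_{n,n}$ to minimize $\hat\pi(1,1)$ for even $n$ and to maximize it for odd $n$. By Theorem \ref{thm:limit}, $r_{n,n}(\hat\pi(1,1)-\frac14)$ converges to these two different laws along even and odd $n$.

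\end{document}
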